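\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Pr}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\Exp}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Cr}{\mathsf{Cr}}

\title{Testing by betting while backdating:\\ borrowing and the price of optional starting}
\author{Claude}
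\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ville's inequality lets a statistician look at the data before deciding when to stop. It does not let them decide when to have \emph{started}. We determine the cost of this second freedom for the class of self-normalized sub-Gaussian processes, and find that it is a debt. A bettor who may borrow can match the bet $\lambda$ begun at the best point of an interval $I$, chosen in hindsight, while never owing more than $(1+|\lambda|\sqrt{|I|/2})^2$. We prove three things about such credit lines. First, mixing them gives a Ville's inequality that holds over all start and end times at once. Second, the method is complete: for \emph{every} rule that rejects on the basis of a window's position, length and sum, the worst-case type 1 error is within a universal factor of the least credit that finances the rule. Third, for a smooth boundary $z(v,h)$ on the $z$-score of the window with start $v$ and length $h$, the worst-case error, as it tends to zero, is asymptotically equal to $\frac14\iint z^3\varphi(z)h^{-2}\,\d v\,\d h$. This classical approximation for Brownian scan statistics is thus, up to an explicit factor tending to one, a finite-sample bound for the whole class. Repaying the loans also yields finite-sample control of the number of falsely discovered windows.
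\end{abstract}

\section{Introduction}

A fund that advertises its return ``since March'' has picked the month with care. An experimenter who discards a burn-in period after plotting the data has made the same kind of choice. Testing by betting \citep{shafer2021,ramdas2023} is immune to a data-dependent choice of the last observation, but offers no protection against a choice, in hindsight, of the first. We call the latter \emph{optional starting}.

\citet{wang2024} recently let the bettor borrow money, and computed how far the rejection threshold must rise in return. Their results say what a loan costs, and invite the question of what it buys. In this paper, we show that it buys optional starting. A bettor whose losses are always made good by a lender is as rich as if they had entered the game at the best possible moment, and the size of the loan is the multiplicity correction for that choice. We also show that no other argument can give a substantially smaller correction.

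\section{Adding optional starting to testing by betting}

\subsection{Background: Betting and borrowing from a fixed start}

We keep the two players of \citet{wang2024}. Casino offers bets that are at best fair under the null hypothesis, and Statistician tries to become rich by taking them. Until Section~\ref{sec:psi}, the bets are the following ones.

\begin{definition}[Sub-Gaussian game]\label{def:game}
Let $\{S_t\}_{t\ge0}$ and $\{V_t\}_{t\ge0}$ be real processes adapted to a filtration $\{\cF_t\}$, with $S_0=V_0=0$ and $\{V_t\}$ non-decreasing. They form a \emph{sub-Gaussian game} if, for all $\lambda\in\R$ and $t\ge1$,
\begin{equation}\label{eqn:sg}
\Exp(B^\lambda_t\mid\cF_{t-1})\le1,\qquad\text{where}\quad B_t^\lambda=\exp\left(\lambda\Delta S_t-\lambda^2\Delta V_t/2\right).
\end{equation}
We refer to $\{V_t\}$ as the \emph{clock}.
\end{definition}

This is a standard null hypothesis in time-uniform inference \citep{howard2020}. It covers conditionally sub-Gaussian increments. Because the clock need not be predictable, it also covers conditionally symmetric increments with $\Delta V_t=(\Delta S_t)^2$ \citep{delapena1999}, and all square-integrable martingales with $3\Delta V_t=(\Delta S_t)^2+2\Exp((\Delta S_t)^2\mid\cF_{t-1})$ \citep{delyon2009}.

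Statistician's wealth from any mixture of these bets is a nonnegative supermartingale. Every such process $\{M_t\}$ obeys the inequality of \citet{ville1939},
\begin{equation}\label{eqn:ville}\tag{V.I.}
\Pr(\exists t,\ M_t\ge y)\le \Exp(M_0)/y,
\end{equation}
and this is the method of mixtures of \citet{robbins1970}. In the game of \citet{wang2024}, Statistician may also borrow a predictable amount $\beta_t$ before round $t$, so that a bet with payoff $B_t$ leads to the wealth $W_t=(W_{t-1}+\beta_t)B_t$. Wealth minus total debt is then a supermartingale.

\subsection{Our contribution: Betting with a start chosen in hindsight}

We now let Statistician report any stretch of consecutive rounds.

\begin{definition}[Windows and rules]
For $s<t$, the \emph{window} $(s,t]$ consists of rounds $s+1,\dots,t$. Its position, length and sum are
\[
w_{s,t}=(v,h,x)=(V_s,\ V_t-V_s,\ S_t-S_s).
\]
A \emph{rule} is a Borel set $\cA\subseteq[0,\infty)\times(0,\infty)\times\R$. It rejects the null once some window falls in $\cA$. Its worst-case type 1 error is
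\[
\Err(\cA)=\sup\ \Pr(\exists s<t,\ w_{s,t}\in\cA),
\]
the supremum being over all sub-Gaussian games.
\end{definition}

\textbf{The question we study} is which rules satisfy $\Err(\cA)\le\alpha$. We answer it in terms of the \emph{credit} $\Cr(\cA)$ of a rule, which is the value of a deterministic linear program (Definition~\ref{def:credit}).

\begin{itemize}
\item First, $\Err(\cA)\le\Cr(\cA)$ (Theorem~\ref{thm:ville}). This extends the method of mixtures to all windows, and gives closed-form confidence bounds in which the number of rounds never appears.
\item Second, $\Err(\cA)\ge\Cr(\cA)/5000$ for every rule, with no regularity assumption (Theorem~\ref{thm:converse}). That is, \emph{every valid rule is a borrowed bet}, up to a constant factor in its level. For stationary thresholds, the constant tends to one as the horizon grows and the level shrinks.
\item Third, for smooth boundaries, $\Err$ and $\Cr$ are both asymptotically equal to an explicit integral, and Brownian motion is asymptotically the worst case among all sub-Gaussian games (Theorem~\ref{thm:area}).
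\end{itemize}

Let us compare these with what is known. In anytime-valid inference, an unknown start is usually handled by dividing the level, or the initial capital, among the rounds \citep{maillard2019,liu2026}. This costs about $\log t$ in log-wealth, which is necessary for short windows but wasteful for long ones. The e-detectors of \citet{shin2024} mix CUSUM statistics, as we shall, but control the average run length and not the probability of error. In the literature on scan statistics, the correct leading penalty $\log(t/h)$ goes back to \citet{dumbgen2001}. Critical values there come from simulation, from limit theorems \citep{kohne2025}, or from union bounds over sparse families of windows \citep{walther2022}. Exact error probabilities are known asymptotically for Gaussian fields and sums of independent variables \citep{siegmund1995,siegmund2000,chan2006}. So neither the rate $\log(t/h)$ nor the Brownian constant is ours. What is new, to our knowledge, is a finite-sample inequality that attains that constant under martingale dependence and self-normalization, together with its converse for arbitrary rules.

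\subsection{Notations}

Time $t$ is discrete and $\Delta S_t=S_t-S_{t-1}$. The letters $v,h,u$ and the intervals $I$ refer to the clock, not to the round number, and $|I|$ is the length of $I$. We write $\varphi$ for the standard normal density and $y_+=\max(y,0)$. An empty product is $1$ and an empty maximum is $0$.

\section{Window-crossing probability of borrowed wealth}\label{sec:ville}

The elementary strategy in the method of mixtures is a single bet $\lambda$. Ours is a bet together with an interval of permitted starts.

\begin{definition}[Credit]\label{def:credit}
A \emph{credit line} is a pair $\omega=(\lambda,I)$, where $\lambda\in\R$ and $I\subseteq[0,\infty)$ is a compact interval. Its \emph{payoff} and \emph{price} are
\[
f_\omega(v,h,x)=\id\{v\in I\}\,e^{\lambda x-\lambda^2h/2},\qquad
p(\omega)=\left(1+|\lambda|\sqrt{|I|/2}\right)^2.
\]
We add one further line, \emph{cash}, with payoff $1$ and price $1$. A \emph{portfolio} is a measure $\Pi$ on the lines with finite price $\|\Pi\|=\int p\,\d\Pi$. Its \emph{evidence} is $E_\Pi=\int f_\omega\,\Pi(\d\omega)$. The \emph{credit} of a rule is
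\[
\Cr(\cA)=\inf\{\|\Pi\|:\ E_\Pi\ge1\text{ on }\cA\}\le1.
\]
\end{definition}

A line with $|I|=0$ is an ordinary bet with a fixed start, and has price $1$. A union bound over starts uses only these.

Fix a line $(\lambda,I)$. The wealth that the best start in $I$ would have produced is
\[
G_t=\max\{B^\lambda_{s+1}\cdots B^\lambda_t:\ s\le t,\ V_s\in I\}.
\]
While the clock is in $I$, this is the CUSUM statistic of \citet{page1954}, which Statistician can realize by borrowing back up to $1$ after every loss. The resulting debt is random and unbounded. The next lemma shows that a small side bet in the opposite direction makes the debt a function of the clock alone.

\begin{lemma}\label{lem:line}
For $\eps>0$, put $d=1+1/\eps$ and $r=(1+\eps)\lambda^2/2$, and define
\[
U_t=\begin{cases}G_t+\eps^{-1}G_t^{-\eps},&V_t\in I,\\ G_t,&V_t\notin I,\end{cases}
\qquad
D_t=\big(d+r\,|I\cap[0,V_t]|\big)\,\id\{V_t\ge\min I\}.
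\]
Then $U_0=D_0$, and there are $\cF_t$-measurable $W_t\ge0$ such that
\begin{equation}\label{eqn:step}
\Exp(W_t\mid\cF_{t-1})\le U_{t-1},\qquad U_t\le W_t+\Delta D_t .
\end{equation}
\end{lemma}

In the language of borrowing, Statistician stakes $U_{t-1}$, collects $W_t$, takes the loan $\beta_{t+1}=\Delta D_t$, and can then afford to stake $U_t$.

\begin{proof}
When the clock first takes a value in $I$, we have $G_t=1$ and $U_t=d$. This gives $U_0=D_0$, and settles the case $V_{t-1}<\min I$ with $W_t=0$. If $V_{t-1}>\max I$, take $W_t=G_{t-1}B^\lambda_t=U_t$. If $V_{t-1}\in I$, take
\[
W_t=G_{t-1}B_t^\lambda+\eps^{-1}G_{t-1}^{-\eps}B_t^{-\eps\lambda},
\]
whose conditional mean is at most $U_{t-1}$ by \eqref{eqn:sg}. Should $V_t$ leave $I$, then $U_t=G_{t-1}B^\lambda_t\le W_t$. Otherwise, put $y=\log(G_{t-1}B_t^\lambda)$ and $k=r\Delta V_t=\Delta D_t$. Then $G_t=e^{y_+}$ and
\begin{equation}\label{eqn:hedge}
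G_{t-1}^{-\eps}B_t^{-\eps\lambda}=e^{-\eps(y+k)},
\end{equation}
so we must check that
\[
e^{y_+}+\eps^{-1}e^{-\eps y_+}\le e^y+\eps^{-1}e^{-\eps(y+k)}+k.
\]
For $y\ge0$, this follows from $e^{-\eps y}(1-e^{-\eps k})\le\eps k$. For $y<0$, the right side is at least $(1+y)+(\eps^{-1}-y-k)+k=d$, which is the left side.
\end{proof}

\begin{theorem}[Ville's inequality with optional starting]\label{thm:ville}
In any sub-Gaussian game, for any portfolio $\Pi$ and any $y>0$,
\begin{equation}\label{eqn:main}
\Pr\big(\exists s<t,\ E_\Pi(w_{s,t})\ge y\big)\le\|\Pi\|/y .
\end{equation}
Moreover, $\Exp\{\max_{s<\tau}E_\Pi(w_{s,\tau})\}\le\|\Pi\|$ for every finite stopping time $\tau$. In particular, $\Err(\cA)\le\Cr(\cA)$ for every rule $\cA$.
\end{theorem}

\begin{proof}
Let $\delta>0$. For the line $\omega=(\lambda,I)$, put $K=\lambda^2|I|/2$ and apply Lemma~\ref{lem:line} with $\eps=1/(\sqrt K+\delta)$. The debt never exceeds
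\[
\bar D=1+1/\eps+(1+\eps)K\le p(\omega)+\delta .
\]
By \eqref{eqn:step}, $U_t+\bar D-D_t$ is a supermartingale that starts at $\bar D$ and dominates $G_t$. For cash, use the constant $1$. Integrating over $\Pi$, whose mass is at most $\|\Pi\|$, gives a nonnegative supermartingale that starts from at most $(1+\delta)\|\Pi\|$ and dominates $\max_{s<t}E_\Pi(w_{s,t})$. Apply \eqref{eqn:ville} and optional stopping, and let $\delta\to0$.
\end{proof}

For a single exactly fair bet, a bound on $\Exp(G_t)$ is, after a change of measure, Doob's $L\log L$ inequality. Lemma~\ref{lem:line} is in the spirit of its pathwise proof by \citet{acciaio2013}. Competing with the best moments to buy and to sell one asset was studied by \citet{koolen2014}.

The price of a long line is about $\lambda^2|I|/2$, however many rounds the interval contains. Cautious bets, which are the ones suited to long windows, are therefore cheap to backdate. With a normal mixture we obtain the following.

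\begin{corollary}\label{cor:robbins}
Fix $\rho>0$, $c\ge0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, every window $(v,h,x)$ with $v\le c$ satisfies
\[
x^2<(h+\rho)\left\{\log\frac{h+\rho}{\rho}+2\log\frac{\big(1+\sqrt{c/(2\rho)}\big)^2}{\alpha}\right\}.
\]
\end{corollary}

\begin{proof}
Let $I=[0,c]$ and $\lambda\sim N(0,1/\rho)$. The evidence is $\sqrt{\rho/(h+\rho)}\exp\{x^2/(2h+2\rho)\}$ for $v\le c$, and the price is at most $(1+\sqrt{c/(2\rho)})^2$ by Minkowski's inequality.
\end{proof}

At $c=0$ this is exactly the boundary of \citet{robbins1970}. For an illustration, take unit clock increments, $\alpha=0.05$, $\rho=10^4$ and $h=10^5$. The critical $z$-score is $3.04$ for a fixed start. Allowing any of $10^6$ starts raises it to $6.29$ by the union bound, and to $4.29$ by Corollary~\ref{cor:robbins}. The tuning parameters can also be removed, as we show in Appendix~\ref{sec:pf-all}.

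\begin{corollary}\label{cor:all}
With probability at least $1-\alpha$, for all $s<t$ with $h=V_t-V_s\ge1$,
\[
|S_t-S_s|\le\sqrt{h\,(2\ell+3\log\ell+8)},\qquad
\ell=\log\frac{V_t\,(2+\log(V_t/h))^2\,(2+\log h)^2}{\alpha h}.
\]
\end{corollary}

On windows that cover a fixed fraction of the past, the width thus keeps the iterated-logarithm order of an ordinary confidence sequence.

\section{Every valid rule is a borrowed bet}\label{sec:converse}

Portfolios of credit lines are a narrow class of strategies. They are fixed in advance, and money never moves between lines. One might expect chaining, or some adaptive strategy, to validate rules that they cannot. Our second result says that this does not happen.

\begin{theorem}\label{thm:converse}
\begin{enumerate}
\item For every rule $\cA$,
\[
\Cr(\cA)/5000\le\Err(\cA)\le\Cr(\cA).
\]
\item Let $T>0$, let $H\subseteq(0,\infty)$ and $g:H\to(0,\bar g]$ be Borel, and consider the stationary rule $\cA=\{(v,h,x):v\le T,\ h\in H,\ x\ge g(h)\}$. Then
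\[
\frac{\Cr(\cA)}{\big(1+\bar g\sqrt{2/T}\big)^2}-2\,\Cr(\cA)^2\le\Err(\cA)\le\Cr(\cA).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:pf-converse}. The linear program defining $\Cr(\cA)$ has a dual whose variables are measures on $\cA$. We read such a measure as a timetable, according to which a process that otherwise rests at zero tries to jump straight into $\cA$. The dual constraints are what is needed for the resting periods to pay for the jumps, for all $\lambda$ simultaneously. This is a many-bet relative of the ``floor hugger'' of \citet{koolen2026}, and it makes use of a clock that is not predictable.

Consequently, if a rule has level $\alpha$, for whatever reason, then a portfolio of price arbitrarily close to $5000\alpha$ reaches evidence $1$ whenever the rule rejects. We have not tried to optimize this constant. The second part of the theorem, and the next section, give two broad cases in which it is asymptotically one.

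\section{The exact price of a smooth boundary}\label{sec:area}

Most rules in use compare the $z$-score of a window with a threshold,
\[
\cA_z=\{(v,h,x):\ x\ge z(v,h)\sqrt h\}.
\]
We evaluate their error under one condition: the nominal $p$-value of the threshold should change by a bounded factor when the window is doubled, or shifted by its own length.

\begin{definition}
Let $\kappa\ge1$. A $C^1$ function $z:[0,\infty)\times(0,\infty)\to[1,\infty)$ is \emph{$\kappa$-regular} if both partial derivatives of $z^2/2$ are at most $\kappa/h$ in absolute value. We write $z_*=\inf z$ and
\[
J(z)=\frac14\int_0^\infty\!\!\int_0^\infty z(v,h)^3\,\varphi(z(v,h))\,\frac{\d v\,\d h}{h^2}.
\]
For a standard Brownian motion $Y$, we let $\mathsf{BM}(z)$ be the probability that $Y(v+h)-Y(v)>z(v,h)\sqrt h$ for some $(v,h)$.
\end{definition}

\begin{theorem}\label{thm:area}
For every $\kappa$-regular $z$ with $z_*\ge4\kappa$,
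\begin{equation}\label{eqn:area}
(1-\delta_\kappa(z_*))\,\frac{J(z)}{1+J(z)}\ \le\ \mathsf{BM}(z)\ \le\ \Err(\cA_z)\ \le\ \Cr(\cA_z)\ \le\ e^{6\kappa/z_*}J(z).
\end{equation}
Here $\delta_\kappa$ is a function, depending on $\kappa$ only, that tends to $0$ at infinity, and $\infty/\infty=1$.
\end{theorem}

We prove Theorem~\ref{thm:area} in Appendix~\ref{sec:pf-area}. Its main content is the last inequality. The first is a uniform version of known Gaussian asymptotics, and is obtained by the standard second moment method.

\begin{corollary}\label{cor:exact}
Fix $\kappa$.
\begin{enumerate}
\item Along any sequence of $\kappa$-regular boundaries for which $J(z)$ or $\Err(\cA_z)$ tends to $0$, the four quantities $\mathsf{BM}(z)$, $\Err(\cA_z)$, $\Cr(\cA_z)$ and $J(z)$ are asymptotically equal.
\item Let $z$ be $\kappa$-regular and $z_b=\sqrt{z^2+2b}$. If $J(z)<\infty$, then $\Err(\cA_{z_b})\to0$ as $b\to\infty$. If $J(z)=\infty$, then $\mathsf{BM}(z_b)=1$ for every $b\ge0$.
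\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, it suffices by \eqref{eqn:area} to show that $z_*\to\infty$. A single Gaussian increment gives $\Err(\cA_z)\ge\int_{z_*}^\infty\varphi$. Integrating over $[v,v+h]\times[h,2h]$ gives $J(z)\ge e^{-2\kappa}\varphi(z(v,h))/8$ for every $(v,h)$. Either assumption therefore forces $z_*\to\infty$. For the second part, $z_b$ is $\kappa$-regular and $e^{-b}J(z)\le J(z_b)\le(1+2b)^{3/2}e^{-b}J(z)$. Let $b\to\infty$ in \eqref{eqn:area}, noting that $\mathsf{BM}(z_b)$ is non-increasing in $b$.
\end{proof}

The first part is a weighted Bonferroni correction for a continuum of overlapping windows. Statistician spreads the level according to a probability density $q(v,h)$ and solves $z^3\varphi(z)=4\alpha h^2q(v,h)$. As long as the solution is $\kappa$-regular, the worst-case error is $(1+o(1))\alpha$.

The second part is an integral test. For example, with $\gamma_1,\gamma_2\ge0$ and $r=\log(1+v/h)$, let
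\[
z^2/2=1+r+\gamma_1\log(1+r)+\gamma_2\log\sqrt{1+\log^2h}.
\]
Since $\d v/h=e^r\,\d r$, we have $J(z)<\infty$ exactly when $\gamma_1>5/2$ and $\gamma_2>1$. The former is the critical constant of \citet{chung1959} for the Brownian modulus of continuity, and the latter is that of the law of the iterated logarithm. Both are reached here by one finite-sample inequality.

Exactness refers to the worst case over the class. For a particular random walk, with windows of only a few steps, the error can be smaller \citep{siegmund1995}.

\section{Further generalization I: repaying and false discoveries}\label{sec:count}

A scan of a long sequence often reports many windows. To control their false discovery rate, \citet{siegmund2011} model the number of false ones as a Poisson variable. If Statistician hands the winnings to the lender after each report and starts afresh, a Poisson-type upper bound follows with no such assumption.

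In this section, \eqref{eqn:sg} is required only on a predictable set of \emph{null rounds}. A window is \emph{false} if all its rounds are null.

\begin{theorem}\label{thm:count}
Fix $\eps>0$ and a portfolio $\Pi$ without cash, and let
\[
m=\int\Big\{1+\frac1\eps+(1+\eps)\frac{\lambda^2|I|}2\Big\}\d\Pi,\qquad
A=\Big(1+\frac1\eps\Big)\sup_v\Pi\{(\lambda,I):v\in I\}.
\]
For $y>A$, let $N$ be the largest number of disjoint false windows that each have evidence at least $y$. Then
\begin{equation}\label{eqn:pgf}
\Exp\left\{\Big(\frac{1+\theta y}{1+\theta A}\Big)^N\right\}\le e^{\theta m}\qquad\text{for all }\theta>0.
\end{equation}
Consequently $\Exp(N)\le m/(y-A)$, and with probability at least $1-\alpha$,
\begin{equation}\label{eqn:count}
N\le\frac{\big(\sqrt m+\sqrt{y\log(1/\alpha)}\big)^2}{y-A}.
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\Delta S_t$ by $0$ in non-null rounds gives a sub-Gaussian game and leaves false windows unchanged. So we may assume that all rounds are null. Let $\tau_0=0$, and let $\tau_k$ be the first $t$ such that $E_\Pi(w_{s,t})\ge y$ for some $s\in[\tau_{k-1},t)$. Choosing the earliest endpoint each time is optimal, so $N_t=\#\{k\ge1:\tau_k\le t\}$ increases to $N$.

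Run Lemma~\ref{lem:line} on every line, but at each $\tau_k$ restrict the maximum defining $G$ to $s\ge\tau_k$. This resets the stake of a line to $d\,\id\{V_{\tau_k}\in I\}$, and the proof of \eqref{eqn:step} is unaffected. Write $U_t^-$ and $U_t$ for the $\Pi$-integrated stakes before and after any reset, and $W_t$, $D_t$ for the integrated wealth and debt. At a reset, $U_t^-\ge y$ and $U_t\le A$. With $\varrho=(1+\theta y)/(1+\theta A)$, it follows that
\[
\varrho^{N_t}(1+\theta U_t)e^{-\theta D_t}
\le\varrho^{N_{t-1}}(1+\theta U_t^-)e^{-\theta D_t}
\le\varrho^{N_{t-1}}(1+\theta W_t)e^{-\theta D_{t-1}},
\]
where we used $1+\theta W_t+\theta\Delta D_t\le(1+\theta W_t)e^{\theta\Delta D_t}$. The left side is therefore a supermartingale, with initial value at most $1$. As $D_t\le m$, monotone convergence gives \eqref{eqn:pgf}.

Finally, $\log\varrho\ge1-1/\varrho=\theta(y-A)/(1+\theta y)$. Jensen's inequality with $\theta\to0$ gives the bound on the mean. Markov's inequality with $\theta^2=\log(1/\alpha)/(my)$ gives \eqref{eqn:count}.
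\end{proof}

With $A=0$, equality would hold in \eqref{eqn:pgf} for a Poisson variable with mean $m/y$. On long sequences $A$ is small compared with $m$: for the portfolio of Corollary~\ref{cor:robbins}, $m/A=1+\eps c/(2\rho)$. Dividing \eqref{eqn:count} by the number of reported windows bounds their false discovery proportion, whichever disjoint windows of evidence at least $y$ are reported. A union bound over $y=m/k>A$, at levels $\alpha/(k^2+k)$, lets the threshold depend on the data as well.

\section{Further generalization II: other families of bets}\label{sec:psi}

The quadratic form of the bets entered Lemma~\ref{lem:line} only through \eqref{eqn:hedge}. The upper bounds thus extend to sub-$\psi$ increments \citep{howard2020} and to vector observations.

\begin{proposition}
Let $S_t\in\R^n$, let $\psi\ge0$ be a Borel function on a Borel set $\Lambda\subseteq\R^n$, and fix $\eps>0$ with $-\eps\Lambda\subseteq\Lambda$. Suppose that $B^\lambda_t=\exp(\langle\lambda,\Delta S_t\rangle-\psi(\lambda)\Delta V_t)$ has conditional mean at most $1$ for all $\lambda\in\Lambda$. Give the line $(\lambda,I)$ the payoff $\id\{v\in I\}e^{\langle\lambda,x\rangle-\psi(\lambda)h}$ and the price
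\[
1+1/\eps+\{\psi(\lambda)+\psi(-\eps\lambda)/\eps\}\,|I|.
\]
Then \eqref{eqn:main} holds, and so does Theorem~\ref{thm:count} with $m=\|\Pi\|$.
\end{proposition}

\begin{proof}
The identity \eqref{eqn:hedge} holds with $r=\psi(\lambda)+\psi(-\eps\lambda)/\eps$, and the stated price is the maximal debt $d+r|I|$. The rest of both proofs is unchanged.
\end{proof}

For instance, let $X_t\in[0,1]$, let $\Delta S_t=X_t-\Exp(X_t\mid\cF_{t-1})$, and let $\Delta V_t=(X_t-\hat X_t)^2$ for predictable $\hat X_t\in[0,1]$. The assumption holds with $\Lambda=(-1,1)$, $\eps\le1$ and $\psi(\lambda)=-\log(1-|\lambda|)-|\lambda|$ \citep{howard2021}. This gives empirical Bernstein confidence intervals for the average conditional mean of all windows at once. We do not claim a converse in this generality.

\section{Summary}

We asked what it costs to choose the first observation of a test in hindsight, along with the last. For sub-Gaussian games, the cost is the credit that a bettor needs in order to behave as if they had started at the best time:
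\[
\Cr(\cA)/5000\le\Err(\cA)\le\Cr(\cA)\qquad\text{for every rule }\cA .
\]
For regular boundaries at small levels the two quantities agree, and
\[
\Err(\cA_z)\sim\frac14\iint z^3\varphi(z)\,\frac{\d v\,\d h}{h^2}.
\]
As in \citet{wang2024} and \citet{koolen2026}, each upper bound ultimately rests on a nonnegative supermartingale. The role of borrowing is to identify which one to use, and Theorem~\ref{thm:converse} shows that, up to a constant, no others are needed. The best value of that constant remains open.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:pf-converse}

The upper bounds are Theorem~\ref{thm:ville}. For the lower bounds we need a duality lemma and a construction of games.

\subsection{The dual of the credit problem}

\begin{lemma}\label{lem:dual}
For every rule, $\Cr(\cA)=\sup\{\Cr(F):F\subseteq\cA\text{ finite}\}$. For every finite nonempty $F$, there are weights $\nu_w\ge0$ with $\sum_{w\in F}\nu_w=\Cr(F)$ such that
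\begin{equation}\label{eqn:dual}
\sum_{w\in F}\nu_wf_\omega(w)\le p(\omega)\qquad\text{for every line }\omega.
\end{equation}
\end{lemma}

\begin{proof}
Identify the lines $(\lambda,[a,b])$ with a closed subset of $\R^3$, and let cash be its point at infinity. This gives a compact metrizable space. For fixed $w=(v,h,x)$ with $h>0$, the function $\phi_w(\omega)=f_\omega(w)/p(\omega)$ is bounded by $e^{x^2/(2h)}$. It is upper semicontinuous at finite points, because the intervals are closed. It is also upper semicontinuous at cash, where its value is $1$. Indeed, take a sequence of lines tending to infinity with $v\in I$. Along a subsequence, either $|\lambda|\to\infty$, or $\lambda$ converges and $|I|\to\infty$. In the first case $f_\omega(w)\to0$. In the second, $p(\omega)\to\infty$ unless $\lambda\to0$, and then $f_\omega(w)\to1$.

Let $M>\sup_F\Cr(F)$. The measures $\mu$ of mass at most $M$ form a weakly compact set, in which each set $\{\int\phi_w\,\d\mu\ge1\}$, $w\in\cA$, is closed. Writing $\d\mu=p\,\d\Pi$, we see that finitely many of these sets always intersect. Hence they all do, and $\Cr(\cA)\le M$. The reverse inequality is trivial.

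For finite $F$, the minimax theorem (separation in $\R^F$) gives
\[
\frac1{\Cr(F)}=\sup_\mu\min_{w\in F}\int\phi_w\,\d\mu=\min_q\sup_\omega\sum_{w\in F}q_w\phi_w(\omega),
\]
where $\mu$ and $q$ range over probability measures. Take $\nu=\Cr(F)\,q$ for a minimizing $q$.
\end{proof}

\subsection{Games that rest and jump}

An \emph{attempt} $k$ consists of a slot $[u_k,u_k+\delta_k)\subseteq[0,\infty)$ on the clock, a rate $\mu_k\ge0$, a size $x_k\ne0$, and a length function $h_k(u)>0$ that is bounded away from zero on the slot. It is \emph{active} at the points $u$ of its slot.

\begin{lemma}\label{lem:jump}
Let finitely many attempts be given, and put $m=\sum_k\mu_k\delta_k$. Suppose that for some $\theta<1$ and all $u\ge0$, $\lambda>0$,
\begin{equation}\label{eqn:budget}
\sum_{k\text{ active at }u}\mu_k\,e^{\lambda|x_k|-\lambda^2h_k(u)/2}\ \id\Big\{\frac1{|x_k|}<\lambda<\frac{2|x_k|}{h_k(u)}\Big\}\le\frac{\theta\lambda^2}2 .
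\end{equation}
Then there is a sub-Gaussian game in which the following has probability at least $m-2m^2$. For some $k$ and some $u$ in its slot, $S$ stays at zero while the clock visits $u_k$ and reaches $u$, and the next increment of $(S,V)$ is $(x_k,h_k(u))$.
\end{lemma}

\begin{proof}
Take a finite grid that contains $0$ and the endpoints of all slots. Suppose the clock is at a grid point $u$, and the next grid point is $u+\Delta$. For each active $k$, let $(S,V)$ jump by
\[
(x_k,h_k(u)),\qquad(-x_k,h_k(u)),\qquad(0,2x_k^2)
\]
with probabilities $\mu_k\Delta$, $\mu_k\Delta$ and $2\mu_k\Delta$, respectively. With the remaining probability, which is positive on a fine grid, let it rest, that is, move by $(0,\Delta)$. After a jump, or at the end of the grid, the process is frozen.

At $u$, with sums over active attempts,
\begin{equation}\label{eqn:excess}
\Exp(B^\lambda_t\mid\cF_{t-1})-1=\Delta\sum_k\mu_k\Gamma_k(\lambda)-\Big(1-4\Delta\sum_k\mu_k\Big)\big(1-e^{-\lambda^2\Delta/2}\big),
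\end{equation}
where $\Gamma_k(\lambda)=2\cosh(\lambda x_k)e^{-\lambda^2h_k(u)/2}+2e^{-\lambda^2x_k^2}-4$. This is even in $\lambda$, so let $\lambda>0$. If $\lambda|x_k|\le1$, then $\Gamma_k\le0$, because $\cosh y-1\le0.55y^2\le1-e^{-y^2}$ on $[0,1]$. If $\lambda\ge2|x_k|/h_k(u)$, then also $\Gamma_k\le0$. In every case, $\Gamma_k\le e^{\lambda|x_k|-\lambda^2h_k(u)/2}$.

The first term of \eqref{eqn:excess} is therefore at most $\theta\lambda^2\Delta/2$, and is nonpositive for $\lambda$ above some $\bar\lambda$ that does not depend on the grid. As the mesh tends to zero, the subtracted term is $(1-o(1))\lambda^2\Delta/2$, uniformly in $u$ and in $\lambda\le\bar\lambda$. So \eqref{eqn:sg} holds on a fine enough grid.

No jump occurs with probability at most $e^{-4m}$, and a jump is of the first kind with conditional probability $1/4$. Finally, $(1-e^{-4m})/4\ge m-2m^2$.
\end{proof}

\subsection{The lower bounds}

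\begin{proof}[Part I: Arbitrary rules]
By Lemma~\ref{lem:dual}, it suffices to treat a finite nonempty rule $F$.

\underline{Step 1: Low targets.} Suppose some $(v,h,x)\in F$ has $x^2\le2h$. Advance the clock to $v$ with $S=0$. Then advance it by $h$, with $\Delta S$ equal to $x,-x,0$ with probabilities $\frac14,\frac14,\frac12$. As $\cosh^2(\lambda x/2)\le e^{\lambda^2x^2/4}\le e^{\lambda^2h/2}$, this is a sub-Gaussian game, and $\Err(F)\ge1/4\ge\Cr(F)/4$. From now on, $x^2>2h$ throughout $F$.

\underline{Step 2: The timetable.} Let $\nu$ be as in Lemma~\ref{lem:dual}. For $w=(v,h,x)\in F$, put
\[
\hat\lambda_w=|x|/h,\qquad\delta_w=1/(4\hat\lambda_w^2)<h/8.
\]
Make an attempt with slot $[v,v+\delta_w)$, size $x$, length $h_w(u)=v+h-u>7h/8$, and rate $\mu_w=\nu_w/(4000\,\delta_w)$. On the event of Lemma~\ref{lem:jump}, the window that starts at clock $v$ and ends with the jump equals $w$. Here $m=\Cr(F)/4000$, so $m-2m^2\ge\Cr(F)/5000$. It remains to verify \eqref{eqn:budget}.

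\underline{Step 3: The budget.} Adding \eqref{eqn:dual} for the bets $\lambda'$ and $-\lambda'$ shows that, for all $\lambda'>0$ and all $I$,
\begin{equation}\label{eqn:dual2}
\sum_{w:\,v\in I}\nu_w\,e^{\lambda'|x|-\lambda'^2h/2}\le2\,p(\lambda',I).
\end{equation}
Fix $u$ and $\lambda>0$. We bound the sum of $(\nu_w/\delta_w)\,e^{\lambda|x|-\lambda^2h_w(u)/2}$ over the active $w$ whose indicator in \eqref{eqn:budget} equals one. All of these satisfy
\[
u-\delta_w<v\le u,\qquad\lambda|x|>1,\qquad\lambda<\tfrac{16}7\hat\lambda_w,\qquad\text{and hence}\quad\lambda^2\delta_w/2<\tfrac23 .
\]

Consider first those with $\hat\lambda_w\le4\lambda$. Then $1/\delta_w\le64\lambda^2$, and replacing $h_w(u)$ by $h$ changes the exponential by a factor of at most $e^{2/3}<2$. Their positions $v$ lie in an interval $I$ with $\lambda^2|I|/2\le2/3$, so $p(\lambda,I)<4$. By \eqref{eqn:dual2}, they contribute at most $64\lambda^2\cdot2\cdot8=1024\lambda^2$.

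Next, for $j\ge2$, consider those with $\lambda'<\hat\lambda_w\le2\lambda'$, where $\lambda'=2^j\lambda$. Then $1/\delta_w\le4^{j+2}\lambda^2$. Their positions lie in an interval $I$ with $\lambda'^2|I|/2\le1/8$, so $p(\lambda',I)<2$. Since $\lambda'h<|x|$ and $\lambda|x|>1$,
\[
\lambda'|x|-\lambda'^2h/2\ge2^{j-1}\lambda|x|\ge\lambda|x|+2^{j-1}-1 .
\]
By \eqref{eqn:dual2}, they contribute at most $4^{j+3}e^{1-2^{j-1}}\lambda^2$. The sum of these bounds over $j\ge2$ is less than $600\lambda^2$.

The left side of \eqref{eqn:budget} is thus at most $1624\lambda^2/4000$, and we may take $\theta=0.85$.
\end{proof}

\begin{proof}[Part II: Stationary rules]
Let $\cA'\subseteq\cA$ be the set on which $x=g(h)$. If a portfolio has evidence at least $1$ on $\cA'$, replace its lines with $\lambda<0$ by the same mass of cash. Its price does not increase, its evidence on $\cA'$ does not decrease, and its evidence becomes non-decreasing in $x$. Hence $\Cr(\cA')=\Cr(\cA)$.

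Take a finite nonempty $F\subseteq\cA'$ with dual weights $\nu$. Let $\gamma=(1+\bar g\sqrt{2/T})^2$ and $\theta\in(0,1)$. For $w=(v,h,x)\in F$, make an attempt with slot $[0,T)$, size $x$, constant length $h$ and rate $\theta\nu_w/(\gamma T)$. For $\lambda\le1/\bar g$, all indicators in \eqref{eqn:budget} vanish. For $\lambda>1/\bar g$, we have $p(\lambda,[0,T])\le\gamma\lambda^2T/2$, so \eqref{eqn:budget} follows from \eqref{eqn:dual}. On the event of Lemma~\ref{lem:jump}, the jump by itself is a window in $\cA$. Therefore $\Err(\cA)\ge\theta\,\Cr(F)/\gamma-2\,\Cr(\cA)^2$. Let $\theta\to1$ and take the supremum over $F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:area}}\label{sec:pf-area}

The pair $S_t=Y(t2^{-n})$, $V_t=t2^{-n}$ is a sub-Gaussian game. By continuity, its strict crossing events increase with $n$ to that of $Y$. This gives $\mathsf{BM}(z)\le\Err(\cA_z)$, and Theorem~\ref{thm:ville} gives $\Err(\cA_z)\le\Cr(\cA_z)$. The two outer inequalities remain.

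\begin{proof}[Part I: The upper bound]
We may assume $J(z)<\infty$. Put
\[
\ell=z^2/2,\qquad q=2\kappa/z_*^2\le1/8,\qquad q_1=q/(1-q),\qquad\kappa_1=2\kappa/(1-q).
\]

\underline{Step 1: Indexing windows by their best bet.} The best bet for a window on the boundary is $\lambda=z(v,h)/\sqrt h$. We have
\begin{equation}\label{eqn:jac}
-\frac{\partial\log\lambda}{\partial\log h}=\frac12-\frac{h\,\partial_h\ell}{z^2}\in\Big[\frac{1-q}2,\frac{1+q}2\Big].
\end{equation}
So $(v,h)\mapsto(v,\lambda)$ is a $C^1$ change of coordinates of $[0,\infty)\times(0,\infty)$. Let $b(v,\lambda)$ be $z\varphi(z)$ in the new coordinates. At fixed $\lambda$ we have $h=2\ell/\lambda^2$, so the derivative of $\ell$ in $v$ at fixed $\lambda$ is $\partial_v\ell/(1-2h\,\partial_h\ell/z^2)$. The derivative of $\log(z\varphi(z))$ with respect to $\ell$ is $z^{-2}-1\in[-1,0]$. Therefore
\begin{equation}\label{eqn:lip}
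\Big|\frac{\partial\log b}{\partial\log\lambda}\Big|\le\kappa_1,\qquad
\Big|\frac{\partial\log b}{\partial v}\Big|\le\frac{\kappa}{(1-q)h}\le q_1\frac{\lambda^2}2 .
\end{equation}
By \eqref{eqn:jac} and $\lambda^2=z^2/h$,
\[
J_1:=\iint b(v,\lambda)\,\frac{\lambda^2}2\,\d v\,\frac{\d\lambda}\lambda\le(1+q)J(z).
\]
Together with \eqref{eqn:lip}, this shows that $b(\cdot,\lambda)$ is integrable and tends to $0$ at infinity, for every $\lambda$.

\underline{Step 2: The portfolio and its price.} For $\lambda,y>0$, open one line $(\lambda,I)$ for the closure $I$ of each component of the bounded set $\{v:b(v,\lambda)>y\}$. Let $\Pi$ be the mixture of these lines with respect to $\d y\,\d\lambda/\lambda$. For fixed $\lambda$, the total length of the components integrates over $y$ to $\int b\,\d v$. Their right endpoints are distinct solutions of $b(v,\lambda)=y$. So, by Banach's indicatrix formula, their number integrates to at most $\int|\partial_vb|\,\d v$. Now $p(\lambda,I)\le1+1/\eps+(1+\eps)\lambda^2|I|/2$ for every $\eps>0$. Taking $\eps=\sqrt{q_1}$ and using \eqref{eqn:lip},
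\[
\|\Pi\|\le\{(1+1/\eps)q_1+1+\eps\}J_1\le(1+\sqrt{q_1})^2(1+q)J(z).
\]

\underline{Step 3: Its evidence.} Let $(v,h,x)\in\cA_z$ and $z=z(v,h)$. Substituting $\lambda=(z+\xi)/\sqrt h$ and using \eqref{eqn:lip},
\[
E_\Pi(v,h,x)\ge\int_0^\infty b(v,\lambda)\,e^{\lambda z\sqrt h-\lambda^2h/2}\,\frac{\d\lambda}\lambda
\ge\int_{-z}^\infty\frac{e^{-\kappa_1|\log(1+\xi/z)|}}{1+\xi/z}\,\varphi(\xi)\,\d\xi .
\]
For $\xi\ge0$, the fraction is $(1+\xi/z)^{-\kappa_1-1}\ge1-(\kappa_1+1)\xi/z$. For $\xi<0$, extended by zero below $-z$, it is $(1+\xi/z)_+^{\kappa_1-1}\ge1-(\kappa_1-1)|\xi|/z$, since $\kappa_1\ge2$. Hence $E_\Pi\ge1-\sqrt{2/\pi}\,\kappa_1/z_*$ on $\cA_z$, and after rescaling $\Pi$,
\[
\Cr(\cA_z)\le\frac{(1+\sqrt{q_1})^2\,(1+q)}{1-\sqrt{2/\pi}\,\kappa_1/z_*}\,J(z).
\]
Put $a=\kappa/z_*\le1/4$. As $\kappa\ge1$, we have $q\le2a^2\le a/2$, $\sqrt{q_1}\le1.52a$ and $\sqrt{2/\pi}\,\kappa_1/z_*\le1.83a$. By convexity, $-\log(1-1.83a)\le2.45a$ for $a\le1/4$. The logarithm of the prefactor is thus at most $(3.04+0.5+2.45)a\le6a$.
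\end{proof}

For the lower bound, let $Z(v,h)=(Y(v+h)-Y(v))/\sqrt h$, and measure area by $h^{-2}\,\d v\,\d h$. Both the area and the law of $Z$ are invariant under $(v,h)\mapsto(av+b,ah)$. We use the following case of a theorem of \citet{chan2006}, stated in this form by \citet[Corollary~3.15]{kabluchko2007}.

\begin{fact}\label{fact:local}
For a compact rectangle $Q\subseteq(0,\infty)^2$ of positive area, as $y\to\infty$,
\[
\Pr\Big(\sup_QZ>y\Big)\sim\tfrac14\,\mathrm{area}(Q)\,y^3\varphi(y).
\]
\end{fact}

\begin{proof}[Part II: The lower bound]
Fix $\eta\in(0,1/4)$. Below, the positive constants $c,C$ depend only on $(\kappa,\eta)$. The symbol $o(1)$ refers to $z_*\to\infty$, uniformly over $\kappa$-regular boundaries.

\underline{Step 1: Cells.} Let $h_j=(1+\eta)^j$. The tiles $[i\eta h_j,(i+1)\eta h_j]\times[h_j,h_{j+1}]$, for integers $i\ge0$ and $j$, cover the quadrant, and are images of one tile under the maps above. In the interior of that tile, choose a closed rectangle holding a fraction $1-\eta$ of its area. Call its images \emph{cells}, and call $h_j$ the \emph{scale} of the cell. The function $\Psi(y)=\Pr(\sup_QZ>y)$ is the same for all cells $Q$.

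Let $z_Q$ be the maximum of $z$ on the tile of $Q$, and $A_Q=\{\sup_QZ>z_Q\}$. Each $A_Q$ implies a crossing. As $z^2/2$ varies by at most $2\kappa\eta$ on a tile, Fact~\ref{fact:local} gives
\begin{equation}\label{eqn:first}
\sum_Q\Pr(A_Q)\ge(1-o(1))(1-\eta)e^{-2\kappa\eta}J(z).
\end{equation}

The correlation of $Z$ at two windows is the length of their overlap divided by the geometric mean of their lengths. If it is close to $1$, the windows are close relative to their lengths. Since cells stay away from the edges of their tiles, the correlation between points of distinct cells is at most some $\rho_0=\rho_0(\eta)<1$.

The windows of a cell of scale $h_j$ cover an interval of length at most $2h_j$, its \emph{span}. Cells with disjoint spans give independent events. Now fix a cell $Q'$ of scale $h'$, and write $z'=z_{Q'}$. Consider the other cells $Q$ whose spans meet that of $Q'$ and whose scale is $Rh'$ with $R\ge1$. There are at most $C$ of them for each power $R$ of $1+\eta$. Moving first in $h$ and then in $v$, regularity gives
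\begin{equation}\label{eqn:levels}
|z_Q^2-z'^2|\le C(1+\log R).
\end{equation}

\underline{Step 2: Pairs with $R\le z'^6$.} There are at most $C\log z'$ such cells, and $z_Q\ge z'-1$ for large $z_*$ by \eqref{eqn:levels}. The Gaussian field $Z(w)+Z(w')$ on $Q\times Q'$ has variance at most $2+2\rho_0$ and expected supremum at most $C$. Gaussian concentration of the supremum (the Borell--TIS inequality) gives
\[
\Pr(A_Q\cap A_{Q'})\le\exp\Big\{-\frac{(2z'-C)^2}{4+4\rho_0}\Big\}.
\]
Since $\rho_0<1$, the sum over these $Q$ is $o(1)\Pr(A_{Q'})$.

\underline{Step 3: Pairs with $R>z'^6$.} Replace the increments of $Y$ on the span of $Q'$ by an independent copy. The resulting field $\tilde Z$ has the law of $Z$ and is independent of $A_{Q'}$. Let $O$ be the sum of the oscillations of the old and the new path on that span. On $Q$ we have $|Z-\tilde Z|\le O/\sqrt{Rh'}$, and $\Pr(O>R^{1/4}\sqrt{h'})\le Ce^{-c\sqrt R}$. Therefore
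\[
\Pr(A_Q\cap A_{Q'})\le\Psi(z_Q-R^{-1/4})\Pr(A_{Q'})+Ce^{-c\sqrt R}.
\]
By \eqref{eqn:levels}, $z_Q^2\le R^{1/3}+C(1+\log R)$, so $z_QR^{-1/4}=o(1)$. Fact~\ref{fact:local} then gives $\Psi(z_Q-R^{-1/4})=(1+o(1))\Pr(A_Q)$. The terms $Ce^{-c\sqrt R}$ sum, over these $Q$, to at most $Ce^{-cz'^3}=o(1)\Pr(A_{Q'})$.

\underline{Step 4: The second moment.} For a finite family of cells, let $N$ count the events $A_Q$ that occur, and let $\Sigma=\Exp(N)$. Assigning each dependent pair to a cell of the smaller scale, Steps 2 and 3 give $\Exp(N^2)\le(1+o(1))(\Sigma+\Sigma^2)$. By the Cauchy--Schwarz inequality,
\[
\mathsf{BM}(z)\ge\Pr(N\ge1)\ge(1-o(1))\frac\Sigma{1+\Sigma}.
\]
Letting the family increase and using \eqref{eqn:first}, we get $\mathsf{BM}(z)\ge(1-o(1))(1-\eta)e^{-2\kappa\eta}J(z)/(1+J(z))$. As $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Proof of Corollary~\ref{cor:all}}\label{sec:pf-all}

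For integers $i,j\ge0$, let
\[
\alpha_{ij}=\frac{2\alpha}{(i+2)^2(j+2)^2},\qquad\ell_{ij}=i+\log\frac2{\alpha_{ij}}\ge\log16 .
\]
Apply Corollary~\ref{cor:robbins} at level $\alpha_{ij}$, with $c=e^{i+j+2}$ and $\rho=e^j/\ell_{ij}$. The levels sum to $2\alpha(\pi^2/6-1)^2<\alpha$.

Given a window with $h\ge1$, take $j=\lfloor\log h\rfloor$ and $i=\lfloor\log(V_t/h)\rfloor$, and write $l=\ell_{ij}\le\ell$. Then $V_s\le c$ and $l\le h/\rho\le el$. Also $c/\rho=e^{i+2}l\ge20$, so $(1+\sqrt{c/(2\rho)})^2\le0.87\,c/\rho$. Hence
\[
\frac{x^2}h\le\Big(1+\frac1l\Big)\big\{\log(1+el)+2\log(3.22\,l\,e^l)\big\}
\le\Big(1+\frac1l\Big)(2l+3\log l+3.5)\le2l+3\log l+8,
\]
where the last two steps use $l\ge\log16$. The right side increases with $l$. \qed

\end{document}
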